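# PLUG-IN SAMPLE COMPLEXITY FOR REINFORCEMENT LEARNING WITH ARBITRARILY MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many generative-model samples the plug-in approach needs in a finite-horizon constrained MDP with $m$ constraints. One call to an approximate solver, on a randomly perturbed empirical model, yields a feasible $\epsilon$-optimal policy from
$$\tilde O\Big(\frac{SAH^4}{\epsilon^2\zeta^2}\Big(1+\min\Big\{\frac{\sqrt m}{H},\frac1{\epsilon\zeta}\Big\}\Big)\Big)$$
samples. The rate known for one constraint and an exact solver therefore persists up to $H^2$ constraints. Beyond that point, the price of further constraints is capped, up to logarithms, independently of $m$. We prove a matching lower bound for every perturbation chosen independently of the instance and the data. With many constraints, the accuracy exponent of such plug-in methods is exactly three.

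## 1 INTRODUCTION

Given a simulator of a Markov decision process (MDP), the most direct way to learn is to estimate the model and hand the estimate to a planner. This **plug-in approach** is minimax optimal without constraints (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2024). In a constrained MDP (CMDP), the planner can also fit the constraints to the sampling noise, so its answer may be infeasible in the real system.

Anonymous (under review) showed that a small reward perturbation prevents this when there is one constraint and the planner is exact. Their bound is $\tilde O(SAH^4/(\epsilon^2\zeta^2))$, for $S$ states, $A$ actions, horizon $H$ and normalized Slater margin $\zeta$. They leave open both multiple constraints and the robustness of the method. Their proof orders value functions along a scalar Lagrange multiplier, which is impossible with several multipliers. The general bounds for $m$ constraints reviewed below lose a factor of at least $m$ or $S$.

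We treat any number of constraints, with an inexact planner. Our contributions are:

- **No loss up to $H^2$ constraints.** The single-constraint rate holds for all $m\le H^2$, with any solver of inverse-polynomial accuracy.
- **No polynomial dependence on $m$.** For every $m$, $\tilde O\big(SAH^4/(\epsilon^2\zeta^2\min\{1,\epsilon\zeta\})\big)$ samples and one oracle call suffice.
- **A matching lower bound.** Neither the threshold $H^2$ nor the cubic rate can be improved by another oblivious perturbation of rewards, costs and thresholds.

**Theorem 1.** *Let $m\ge1$, $\epsilon\in(0,H]$, $\zeta\in(0,1]$ and $\delta\in(0,1)$. Suppose the Slater number (Definition 1) is at least $\zeta$. With probability at least $1-\delta$, every policy that the oracle may return in Algorithm 1 is $\epsilon$-strictly-optimal. The number of samples is*
$$\tilde O\Big(\frac{SAH^4}{\epsilon^2\zeta^2}\Big(1+\min\Big\{\frac{\sqrt m}{H},\frac1{\epsilon\zeta}\Big\}\Big)\Big).$$

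**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $A\ge2$, $H\ge8$, $\zeta\le c$, $\epsilon\le cH/\log(2m)$ and $S\ge3\min\{m,H^2/(\epsilon\zeta)^2\}$. Suppose an oblivious plug-in method (Definition 2) succeeds with probability at least $1-1/(100m^2)$ on every CMDP with Slater number at least $\zeta$. Then its number of samples per state–action–level triple satisfies*
$$N\ge c\,\frac{H^3}{\epsilon^2\zeta^2}\Big(1+\frac1{\log(2m)}\min\Big\{\frac{\sqrt m}{H},\frac1{\epsilon\zeta}\Big\}\Big).$$

There are up to $SAH$ triples, and $\tilde O$ hides powers of $\log(SAHm/(\epsilon\zeta\delta))$. The two theorems thus match up to logarithms. The second term of Theorem 2 concerns plug-in methods only, and is not claimed for all learners.

**Organization.** Section 2 fixes the model. Section 3 gives the algorithm and the main ideas. Section 4 proves Theorem 1. The appendices contain the remaining lemmas and the proof of Theorem 2.

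### 1.1 Related Works

**Constrained MDPs.** For discounted CMDPs with one constraint, Vaswani et al. (2022) obtained minimax rates with a primal–dual algorithm. For $m$ constraints, the bound of HasanzadeZonuzy et al. (2021) is logarithmic in $m$ but quadratic in $S$, and that of Bai et al. (2022) is linear in $m$. Buckley et al. (2025) obtain the optimal horizon dependence, with a factor $m$ under relaxed feasibility and $m^3$ under strict feasibility.

Two recent results have logarithmic dependence on $m$ for different targets. Lu (2026) competes with mixtures from a fixed policy library and also pays for the logarithm of its size. Wang (2026) learns all linear scalarizations of $m$ rewards, a guarantee that does not control the individual costs of a policy.

**Plug-in methods.** Perturbing rewards to break ties is due to Li et al. (2024). Zurek and Chen (2026) give recent sharp results without constraints. The closest work is Anonymous (under review), from which we take the outline of the algorithm: perturb, mix the transitions with the uniform distribution, tighten the thresholds, and solve once. Gupta et al. (2021) study the related in-sample bias of weakly coupled linear programs.

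**Sources of the tools.** Computing the law of an optimizer by a change of variables is standard in smoothed analysis (Spielman and Teng, 2004) and objective perturbation (Chaudhuri et al., 2011). Using noise to limit overfitting comes from adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016), where a square root of the number of queries also appears. Conditioning on a randomized selection follows Tian and Taylor (2018).

Lemma 7 adapts the exchangeable-pair method of Chatterjee (2007). Lemma 2 is analogous to identities for Poisson hulls (Last and Molchanov, 2025). We also use the ideas of sample compression (Littlestone and Warmuth, 1986), isolation (Mulmuley et al., 1987) and total variance (Azar et al., 2013).

## 2 PRELIMINARIES

**Constrained MDPs.** A *node* is a pair $(s,h)\in\mathcal S\times[H]$. The only node at level 1 is $(s_{\rm ini},1)$. Each node has between 1 and $A$ available actions. A *triple* $x=(s,a,h)$ has a transition law $P_x$, a mean reward $R_x\in[0,1]$ and a mean cost vector $C_x=(C^1_x,\dots,C^m_x)\in[0,1]^m$. The thresholds $B\in\mathbb R^m$ are known.

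Policies are Markov and may be randomized. For a function $u$ on triples, $V_h^{\pi,P}(u,s)$ is the expected sum of $u$ from $(s,h)$ onward. We set $V_{H+1}^{\pi,P}=0$ and $V^{\pi,P}(u)=V_1^{\pi,P}(u,s_{\rm ini})$. The problem is
$$V^*=\max_\pi V^{\pi,P}(R)\quad\text{subject to}\quad V^{\pi,P}(C^i)\le B_i\ \text{ for all } i\in[m].\tag{1}$$

A policy is *$\epsilon$-strictly-optimal* if it satisfies every constraint and has reward at least $V^*-\epsilon$. An *$\eta$-solution* of a CMDP violates each constraint by at most $\eta$ and has reward at least the optimal value minus $\eta$. The optimal value of an infeasible CMDP is $-\infty$.

**The learning problem.** A query at $x$ returns a next state drawn from $P_x$, together with a reward and costs in $[0,1]$ whose means are $R_x$ and $C_x$. Different queries are independent.

**Notations.** We write $P\varphi=\sum_sP(s)\varphi(s)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. Let $\psi(y)=\log(1+e^y)$. A standard logistic variable has density $e^{y-2\psi(y)}$ and survival function $e^{-\psi(y)}$. We will use
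$$0\le\psi''\le\psi'\le1,\qquad \psi'(y+w)\le e^{|w|}\psi'(y).$$

## 3 ALGORITHM AND TECHNIQUE OVERVIEW

### 3.1 Algorithm Description

The algorithm perturbs rewards, costs and thresholds independently. The noise in rewards and thresholds is as large as the target accuracy permits.

**Linear programming for CMDPs.** A CMDP $(\tilde P,\tilde R,\tilde C,\tilde B)$ is equivalent to the following program over occupancy measures (Altman, 1999):
$$\begin{aligned}\max_{d\ge0}\ \sum_xd_x\tilde R_x\quad\text{subject to}\quad&\sum_ad_{s,a,h}-\sum_{x\text{ at level }h-1}\tilde P_x(s)d_x=\mathbb I[h=1]\quad\text{for each node},\\&\sum_xd_x\tilde C_x\le\tilde B.\end{aligned}\tag{2}$$

**Definition 1.** The Slater number is $\check\zeta=\max_\pi\min_i\,(B_i-V^{\pi,P}(C^i))/H$.

We assume $\check\zeta\ge\zeta$. The theorem of Anonymous is printed with the hypothesis $\check\zeta H\ge20\zeta\epsilon$, but the last step of its proof needs $\check\zeta\gtrsim\zeta$. Step 1 of Appendix C.3 shows that a condition of this kind is necessary.

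**Algorithm 1: Plug-in planning with logistic perturbations**

*Parameters.* For a large absolute constant $c_0$, set
$$L=\log\frac{c_0SAH^2m}{\epsilon\zeta\delta},\quad \epsilon_1=\frac{\epsilon\zeta}{20},\quad\sigma=\frac{\epsilon_1}{L},\quad\tau=\frac{\sigma}{\zeta H},\quad\upsilon=\frac{\sigma}{mH},\quad\alpha=e^{-5L},$$
$$D=\min\Big\{\sqrt m,\frac H\sigma\Big\},\qquad N=\Big\lceil\frac{L^2H^2(H+D)}{\sigma^2}\Big\rceil,\qquad B'=B-6\epsilon_1\mathbf 1.$$

1. At each triple, use $N$ queries to form the empirical transition law $\hat P_x$. Use $N$ other queries to form the empirical means $\hat R_x$ and $\hat C_x$.
2. Draw standard logistic variables $\varsigma_x$ and $g_i$, and vectors $\xi_x$ uniform on $[-1,1]^m$, all independently.
3. Set
$$\tilde R_x=\hat R_x+\tau\varsigma_x,\quad \tilde C_x=\hat C_x+\upsilon\xi_x,\quad \tilde B=B'+\sigma g,\quad \tilde P_x=(1-\alpha)\hat P_x+\tfrac\alpha S\mathbf 1.$$
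4. Return any $\alpha^3$-solution of $(\tilde P,\tilde R,\tilde C,\tilde B)$.

Under $\tilde P$, every policy visits every node with probability at least $\alpha/S$.

**Definition 2.** An *oblivious plug-in method* estimates each $P_x$ from $N$ samples. It draws arrays $(\Delta R,\Delta C,\Delta B)$, independently of the samples, from an arbitrary joint law that depends only on $(S,A,H,m,\epsilon,\zeta,N)$. It *succeeds* if its output is both an $(\epsilon\zeta/H)^4$-solution of $(\hat P,\hat R+\Delta R,\hat C+\Delta C,B+\Delta B)$ and $\epsilon$-strictly-optimal.

The size of the perturbation is unrestricted. Appendix A checks that Algorithm 1 succeeds in this sense.

### 3.2 Technique Summary

**Main difficulty.** With many constraints, even a unique solution can encode the sampling noise.

**Example 1.** The first step leads uniformly to one of $n$ states, with empirical frequencies $\hat p_s$. At state $s$ the policy chooses a sign with mean $z_s$. Suppose the constraints force $\hat p_s(1+\beta z_s)=1/n$ for every $s$. The empirical mean sign is then zero, while the true mean sign is about $n/(\beta N)$. Breaking ties does not remove this error.

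**Our solution.** We condition on the primal–dual solution and study the resulting law of the samples. Lemma 1 shows that it is the original product law multiplied by three factors:

- A squared determinant, which changes probabilities by at most a polynomial factor.
- One visitation probability for each active constraint, which amounts to freezing a few samples.
- A smooth logistic weight, under which the other samples still concentrate.

The last two effects are bounded by variances that telescope along trajectories. This is why $H+D$, rather than $HD$, appears in $N$.

**Why the number of constraints drops out.** Rescaling the threshold noise multiplies the density of the solution by a factor exponential in the number of active constraints. A density has mass at most one. Hence only $\tilde O(H^2/\sigma^2)$ constraints can be active or nearly active, however large $m$ is. The logistic weight is almost flat in the other constraints.

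## 4 ANALYSIS

Call an event *rare* if its probability is $O(e^{-L})$. We discard $O(SAHm)$ rare events, with total probability $O(\delta/c_0)$. Hidden constants never depend on $c_0$, so we may assume that $L$ exceeds any of them.

### 4.1 Basic Properties of Perturbed Planning

**Definition 3.** A *certificate* $\Theta=(\mathcal B,I,\pi,\lambda,U,\Gamma)$ consists of the following.

- A set $I\subseteq[m]$, of size $k$ and with indicator vector $\iota$.
- A set $\mathcal B$ of triples containing at least one action at every node, and $k$ triples more than there are nodes. The triples of $\mathcal B$ other than the first at each node are called *extra*.
- A policy $\pi$ with support $\mathcal B$, parametrized by its probabilities on the extra triples.
- Numbers $\lambda_i>0$ for $i\in I$, $\Gamma_x>0$ for $x\notin\mathcal B$, and $U_h(s)\in\mathbb R$ for each node. The other entries of $\lambda$ and $\Gamma$ are zero, and $U_{H+1}=0$.

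The space of certificates does not depend on the data. We give it counting measure on $(\mathcal B,I)$ and Lebesgue measure on the other coordinates.

Let $d$ be the occupancy measure of $\pi$ under $\tilde P$. For an extra triple $e$, let $d(e)$ be the probability of visiting its node. Put $\tilde V_h(s)=V_h^{\pi,\tilde P}(\tilde C,s)\in\mathbb R^m$. The certificate is *valid* if $\tilde V_1(s_{\rm ini})\le\tilde B$, with equality exactly on $I$, and
$$\tilde R_x=\lambda\cdot\tilde C_x+U_h(s)-\tilde P_xU_{h+1}-\Gamma_x\qquad\text{for all }x=(s,a,h).\tag{3}$$

Let $M$ be the square submatrix of the constraint matrix of (2) with columns $\mathcal B$ and with rows given by the nodes and $I$. Define
$$y=\frac{\tilde V_1(s_{\rm ini})-B'}{\sigma},\qquad p_i=\psi'(y_i),\qquad\Psi(y)=\sum_i\big[(1+\iota_i)\psi(y_i)-\iota_iy_i\big].$$
Let $\gamma=\nabla\Psi(y)$, so that $\gamma_i=(1+\iota_i)p_i-\iota_i$.

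**Lemma 1.** *Fix $(\tilde P,\hat R,\tilde C)$. Almost surely, if (2) is feasible, it has a unique optimum and a unique valid certificate. This certificate has sub-probability density*
$$(\det M)^2\ \prod_{e\text{ extra}}d(e)\ \cdot\ \sigma^{-k}e^{-\Psi(y)}\ \cdot\ \prod_x\tau^{-1}e^{\varsigma_x-2\psi(\varsigma_x)},\tag{4}$$
*where $\varsigma_x=(\tilde R_x-\hat R_x)/\tau$ is computed from (3). This holds for every $B'$ and every $\sigma>0$.*

*Proof.* Add $m$ slack variables to (2). At a feasible point each node has a positive action, so the flow equations have full rank on the positive variables. If there are fewer positive variables than rows, then $\tilde B$ lies in one of finitely many affine subspaces of dimension less than $m$. This has probability zero.

An optimal basic solution is therefore nondegenerate. Its support defines $(\mathcal B,I)$ with $M$ invertible, and the dual optimum is unique. By (3), the free coordinates of $(\lambda,U,\Gamma)$ are an invertible linear image of $\tilde R$. Almost surely none vanishes, and then the primal optimum is also unique. Every valid certificate is a primal–dual optimal pair by complementary slackness, so there is exactly one.

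Fix $(\mathcal B,I)$ with $M$ invertible. The linear map $(\lambda,U,\Gamma)\mapsto\tilde R$ has absolute determinant $|\det M|$. The map $\pi\mapsto\tilde B_I$ is injective, because $\tilde B_I$ determines $d$ through $M$.

To compute its Jacobian, treat the node masses as free variables. The map from $\pi$ and the node masses to $d$ has absolute determinant $\prod_ed(e)$. The map from $d$ to the left sides of the flow equations and $\tilde B_I$ is $M$. At fixed $\pi$, the flow equations are unit triangular in the node masses. Hence $\pi\mapsto\tilde B_I$ has Jacobian $|\det M|\prod_ed(e)$.

Now change variables, and multiply by $\mathbb P(g_i>y_i)=e^{-\psi(y_i)}$ for each $i\notin I$. ∎

From now on, $\Theta$ is the valid certificate, so $\pi$ is the exact solution of (2). Statements about $\Theta$ refer to the event that (2) is feasible.

**Lemma 2.** *Outside $O(SAH)$ rare events,*
$$k+\|p\|_1\lesssim LD^2,\qquad\max_x|\gamma\cdot\tilde C_x|\lesssim LD.$$

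*Proof.* Condition on $(\tilde P,\hat R,\tilde C)$, and fix $u\in\mathbb R^m$ and $r\ge0$. Consider thresholds with location $(B'-\sigma u)/(1+r)$ and scale $\sigma/(1+r)$. In (4), this replaces $y$ by $y+w$, where
$$w=u+r\tilde V_1(s_{\rm ini})/\sigma.$$
The ratio of the new density to the old one is $(1+r)^ke^{\Psi(y)-\Psi(y+w)}$. Its expectation is at most one. By Markov's inequality and Taylor's formula, outside a rare event,
$$k\log(1+r)\le\gamma\cdot w+3\|p\|_1\|w\|_\infty^2+L\qquad\text{provided }\|w\|_\infty\le1.\tag{5}$$

First take $r=0$ and $u=-\mathbf 1/6$. Since $\sum_i\gamma_i\ge\|p\|_1-k$, we obtain
$$\|p\|_1\le2k+12L.\tag{6}$$

Next take $r=0$ and $u=\pm\theta\tilde C_x$, for a fixed $\theta\in(0,1/2]$. Since $\|\tilde C_x\|_\infty\le2$,
$$\theta\,|\gamma\cdot\tilde C_x|\le12\theta^2\|p\|_1+L.\tag{7}$$

Finally take $u=0$ and $r=\theta\sigma/H$, with $\theta=\sigma/(200H)$. Then $w/\theta$ is a convex combination of the vectors $\tilde C_x$, and $\log(1+r)\ge100\theta^2$. Inequalities (5) and (7) give
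$$100\theta^2k\le24\theta^2\|p\|_1+2L.$$
With (6), this yields $k\lesssim LH^2/\sigma^2$. Also $k\le m$, so the first claim follows from (6). The second follows from (7) with $\theta=1/(2D)$. ∎

### 4.2 Sample Complexity Bounds (Proof of Theorem 1)

The algorithm uses at most $2SAHN$ samples, which is the stated bound. It remains to prove correctness.

**Concentration event.** Call a policy $\pi'$ *well evaluated* if
$$|V^{\pi',\tilde P}(u)-V^{\pi',P}(u)|\le2\epsilon_1\qquad\text{for all }u\in\{R,C^1,\dots,C^m\}.$$
Fix an optimal policy $\pi^*$ for (1), and a policy $\underline\pi$ with slack at least $\zeta H$ in every constraint. Let $\mathcal G$ be the event that:

- all $|\varsigma_x|$ and $|g_i|$ are at most $L$;
- all entries of $\hat R-R$ and $\hat C-C$ are at most $\epsilon_1/H$ in absolute value;
- $\pi^*$ and $\underline\pi$ are well evaluated.

On $\mathcal G$, we have $B_i-7\epsilon_1\le\tilde B_i\le B_i-5\epsilon_1$. Moreover, every well evaluated policy satisfies
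$$|V^{\pi',\tilde P}(\tilde C^i)-V^{\pi',P}(C^i)|\le4\epsilon_1,\qquad|V^{\pi',\tilde P}(\tilde R)-V^{\pi',P}(R)|\le4\epsilon_1/\zeta.\tag{8}$$

**Lemma 3.** *We have $\mathbb P(\mathcal G)\ge1-O(\delta/c_0)$. On $\mathcal G$, program (2) is feasible, its value is at least $V^*-15\epsilon_1/\zeta$, and $\|\lambda\|_1\le3/\zeta$.*

*Proof.* The first two conditions of $\mathcal G$ follow from logistic tails and Hoeffding's inequality. For a fixed policy $\pi'$ with true occupancy measure $d'$,
$$V^{\pi',\hat P}(u)-V^{\pi',P}(u)=\sum_xd'_x(\hat P_x-P_x)V_{h+1}^{\pi',\hat P}(u,\cdot).$$
Reveal the samples from the last level backward. The right side is then a sum of martingale differences whose squared ranges total at most $H^3/N$. By Azuma's inequality, it exceeds $\epsilon_1$ in absolute value only on a rare event. Replacing $\hat P$ by $\tilde P$ changes a value by at most $\alpha H^2\le\epsilon_1$.

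Mix the $\tilde P$-occupancy measures of $\pi^*$ and $\underline\pi$, giving the latter weight $11\epsilon_1/(\zeta H)\le1$. By (8), the mixture is feasible and has reward at least $V^*-15\epsilon_1/\zeta$.

In (2), $\underline\pi$ has slack at least $\zeta H-11\epsilon_1\ge0.45\zeta H$. All perturbed rewards lie in $[-0.05,1.05]$. Duality therefore gives $0.45\zeta H\|\lambda\|_1\le1.1H$. ∎

**Auxiliary coins.** The vector $\gamma$ depends on all the samples. We need a substitute for it on which we can condition. For the analysis only, draw independent coins $b_i\sim\mathrm{Bernoulli}(p_i)$ given the run of the algorithm. Put
$$\bar\gamma_i=(1+\iota_i)b_i-\iota_i,\qquad\gamma^+=\gamma+p-b.$$
Then
$$\bar\gamma_i-\gamma_i=(1+\iota_i)(b_i-p_i),\qquad\gamma^+_i-\bar\gamma_i=(2+\iota_i)(p_i-b_i).\tag{9}$$

For $x=(s,a,h)$ with $h<H$, define
$$\mathcal E_x(\varphi)=\sum_{s',s''}\hat P_x(s')P_x(s'')\big(\varphi(s')-\varphi(s'')\big)^2,$$
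$$K_x=\frac1N+\frac{\mathcal E_x(U_{h+1})}{(N\tau)^2}+\frac{\sum_ip_i\mathcal E_x(\tilde V^i_{h+1})+\mathcal E_x(\gamma^+\!\cdot\tilde V_{h+1})}{(N\sigma)^2}.$$
Sums of these quantities run over triples with $h<H$. A random function $\varphi:\mathcal S\to\mathbb R$ is *admissible at $x$* if it is determined by $\Theta$, $b$, and the entries of $(\tilde P,\tilde C)$ at levels greater than $h$.

**Lemma 4.** *There are random variables $\chi_x\ge0$ with $\sum_xd_x\chi_x\lesssim kL$ such that the following holds. Fix $x$ and a function $\varphi$ admissible at $x$. Outside a rare event, if $k\le N/2$, $\|\lambda\|_1\le3/\zeta$ and $\|\varphi\|_\infty\le1$, then*
$$|(\hat P_x-P_x)\varphi|\lesssim L\sqrt{\mathcal E_x(\varphi)K_x}+\frac kN\mathcal E_x(\varphi)+\frac{\chi_x}N.$$

The proof is in Appendix C.1. We now sum this estimate along trajectories.

**Lemma 5.** *With probability $1-O(\delta/c_0)$, the exact solution $\pi$ is well evaluated.*

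*Proof.* For a family $\varphi=(\varphi_h)_h$, write
$$\mathcal E(\varphi)=\sum_xd_x\mathcal E_x(\varphi_{h+1}),\qquad\mathrm{Err}(\varphi)=\sum_xd_x|(\hat P_x-P_x)\varphi_{h+1}|.$$
Put $\epsilon_2=\sigma/H\le1/(20L)$.

*Test families.* Work on $\mathcal G$ and on the event of Lemma 2. Then $k/N\lesssim LDH/(N\sigma)\le\epsilon_2/L$. By (9) and Bernstein's inequality, outside rare events, $\max_x|\bar\gamma\cdot\tilde C_x|\le c_1LD$ for an absolute constant $c_1$. Consider the $2m+3$ families
$$\frac{\tilde V^i}{2H},\qquad\frac{\zeta U}{8H},\qquad\frac{\bar\gamma\cdot\tilde V}{c_1LDH},\qquad\frac{V^{\pi,P}(u)}H\quad(u\in\{R,C^1,\dots,C^m\}).$$
By (3), $U$ is the value function of $\tilde R-\lambda\cdot\tilde C$ under $(\pi,\tilde P)$. Thus every family is the value function of $\pi$ for a reward bounded by $1/H$ in absolute value. The first three kinds use the kernel $\tilde P$, and the last uses $P$.

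Their level-$(h+1)$ components, and the squares of these, are admissible at every triple of level $h$. We discard the corresponding rare events of Lemma 4.

*Fixing the coins.* Given the run, (9) and Markov's inequality show that, with probability at least $1/2$ over $b$,
$$\mathcal E\big((\gamma^+-\bar\gamma)\cdot\tilde V\big)\le18\sum_ip_i\mathcal E(\tilde V^i).\tag{10}$$
Outside a set of runs of probability $O(\delta/c_0)$, the discarded events have conditional probability less than $1/2$. For each remaining run, fix a value of $b$ that avoids them and satisfies (10). This is legitimate because the conclusion does not involve $b$.

*Errors in terms of variances.* Let $\mathcal E_*$ be the largest value of $\mathcal E$ over the test families. Lemma 2, (10) and the choice of $N$ give
$$\sum_xd_xK_x\lesssim\frac HN+\frac{H^4+L^2D^2H^2}{(N\sigma)^2}\,\mathcal E_*\lesssim\frac{\epsilon_2^2}{L^2}(1+\mathcal E_*).$$
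Also $\mathcal E(\varphi^2)\le4\mathcal E(\varphi)$. By Lemma 4 and Cauchy–Schwarz, every test family satisfies
$$\mathrm{Err}(\varphi)+\mathrm{Err}(\varphi^2)\lesssim\epsilon_2(1+\mathcal E_*).\tag{11}$$

*Variances in terms of errors.* For a function $f$ with $\|f\|_\infty\le1$, expand the square and use $\hat P_x\le2\tilde P_x$ to get
$$\mathcal E_x(f)\le4\operatorname{Var}_{\tilde P_x}(f)+|(\hat P_x-P_x)f^2|+2|(\hat P_x-P_x)f|.$$
For a test family, put $\bar\varphi_h(s)=\sum_a\pi_h(a|s)\tilde P_{s,a,h}\varphi_{h+1}$. With expectations under $(\pi,\tilde P)$, Jensen's inequality and a shift of the index give
$$\sum_xd_x\operatorname{Var}_{\tilde P_x}(\varphi_{h+1})\le\sum_h\mathbb E\big[\varphi_h^2-\bar\varphi_h^2\big]\le2\sum_h\mathbb E|\varphi_h-\bar\varphi_h|\le2\big(1+\mathrm{Err}(\varphi)+\alpha H\big).$$
The last step is the Bellman equation, under $\tilde P$ or $P$ as appropriate.

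Combining these bounds with (11), we obtain $\mathcal E_*\lesssim1+\epsilon_2(1+\mathcal E_*)$. Since $L$ is large, $\mathcal E_*\lesssim1$. Hence $\mathrm{Err}(\varphi)\lesssim\epsilon_2$ for every test family. Finally,
$$|V^{\pi,\tilde P}(u)-V^{\pi,P}(u)|=\Big|\sum_xd_x(\tilde P_x-P_x)V_{h+1}^{\pi,P}(u,\cdot)\Big|\le O(\epsilon_1/L)+\alpha H^2\le2\epsilon_1.\qquad∎$$

The next lemma, proved in Appendix C.2, transfers the guarantee to inexact oracles.

**Lemma 6.** *On $\mathcal G$, outside an event of probability $\delta/10$, every $\alpha^3$-solution $\pi'$ of the perturbed CMDP satisfies $|V^{\pi',P}(u)-V^{\pi,P}(u)|\le\epsilon_1$ for all $u$ with values in $[0,1]$.*

For large $c_0$, the conclusions of Lemmas 3, 5 and 6 hold together with probability at least $1-\delta$. By (8), every possible output $\pi'$ then satisfies
$$V^{\pi',P}(C^i)\le\tilde B_i+4\epsilon_1+\epsilon_1\le B_i\quad\text{for all }i,$$
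$$V^{\pi',P}(R)\ge V^*-\frac{15\epsilon_1}\zeta-\frac{4\epsilon_1}\zeta-\epsilon_1\ge V^*-\epsilon.$$
This proves Theorem 1. ∎

## 5 CONCLUSION

One call to an inexact solver handles $H^2$ constraints at the single-constraint rate. It handles any number of constraints at an extra factor of at most $\max\{1,1/(\epsilon\zeta)\}$, up to logarithms. Both statements are tight for oblivious perturbations when the state space is large enough.

We have not determined the sharp rate for smaller state spaces, or the weakest sufficient oracle accuracy. The proof uses independence between levels, so the discounted setting needs a further argument.

## REFERENCES

A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

E. Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.

Anonymous. Plug-in sample complexity for constrained reinforcement learning. Under review.

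M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

Q. Bai, A. S. Bedi, M. Agarwal, A. Koppel, V. Aggarwal. Achieving zero constraint violation for constrained reinforcement learning via primal-dual approach. *AAAI*, 2022.

R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

M. Buckley, K. Papathanasiou, A. Spanopoulos. Primal-dual sample complexity bounds for constrained Markov decision processes with multiple constraints. arXiv:2503.06751, 2025.

S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 2007.

K. Chaudhuri, C. Monteleoni, A. D. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

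V. Gupta, M. Huang, P. Rusmevichientong. Debiasing in-sample policy performance for small-data, large-scale optimization. arXiv:2107.12438, 2021.

A. HasanzadeZonuzy, D. Kalathil, S. Shakkottai. Model-based reinforcement learning for infinite-horizon discounted constrained Markov decision processes. *IJCAI*, 2021.

G. Last, I. Molchanov. Poisson hulls. *Bernoulli*, 2025.

G. Li, Y. Wei, Y. Chi, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.

N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

C. Lu. A minimax theory for strictly feasible reinforcement learning in factored CMDPs. arXiv:2612.09261, 2026.

K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *JACM*, 2004.

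X. Tian, J. Taylor. Selective inference with a randomized response. *Annals of Statistics*, 2018.

S. Vaswani, L. F. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.

Y. Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv:2611.05562, 2026.

M. Zurek, Y. Chen. Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## A PARAMETER SETTINGS

The parameters of Algorithm 1 satisfy
$$e^{-L}\le\frac{\delta}{c_0SAHm},\qquad\alpha H^2\le\sigma,\qquad N\ge\frac{L^2H^3}{\sigma^2}.$$
Each of $N$, $S/\alpha$ and $H^2m/\upsilon^2$ is at most $e^{O(L)}$.

On $\mathcal G$, replacing $\tilde P$ by $\hat P$ changes each perturbed value by at most $2\alpha H^2$. Since $\|\lambda\|_1\le3/\zeta$, the output is an $(11\alpha H^2/\zeta)$-solution of $(\hat P,\tilde R,\tilde C,\tilde B)$. This tolerance is less than $(\epsilon\zeta/H)^4$. With $\delta=1/(100m^2)$, Algorithm 1 therefore meets the success hypothesis of Theorem 2.

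## B TECHNICAL LEMMAS

We need concentration for a product law tilted by a logistic weight. The notation in this appendix is local.

Let $P$ be a distribution on $\mathcal S$, and let $v:\mathcal S\to\mathbb R^{m+1}$ have coordinates $0,\dots,m$. Put $w(s,s')=v(s')-v(s)$, and assume $|w_i|\le n^{-1/2}$ for $i\ge1$. Let $\Phi(y)$ be the sum of a linear function and $\sum_{i=0}^m\beta_i\psi(y_i)$, with $\beta_i\in[0,3]$. For a fixed $y^\circ$, let $(s_1,\dots,s_n)$ have law proportional to
$$e^{-\Phi(y)}\prod_jP(s_j),\qquad y=y^\circ+\sum_jv(s_j).$$
Let $P_n$ be the empirical distribution, and let $\mu$ denote averaging over $(s,s')\sim P_n\otimes P$. Write
$$|w|_y^2=w_0^2+\sum_{i\ge1}\psi'(y_i)w_i^2.$$

**Lemma 7.** *Fix $\varphi:\mathcal S\to\mathbb R$ and put $F(s,s')=\varphi(s)-\varphi(s')$. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$|(P_n-P)\varphi|\lesssim t\sqrt{\mu[F^2]\Big(\frac1n+\mu\big[|w|_y^2\big]+\mu\big[(\nabla\Phi(y)\cdot w)^2\big]\Big)}.$$

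*Proof.* We may assume that $\varphi$ is not constant on the support of $P$. Define
$$W=\mu[F^2]>0,\qquad K=\frac1n+\mu[|w|_y^2],\qquad\Omega=WK.$$
Let $a(y,w)=\min\{1,e^{\Phi(y)-\Phi(y+w)}\}$ and $f=\mu[aF]$. For increments $w$ and $\tilde w$ of $v$, the bounds on $\psi''$ give
$$1-a(y,w)\le|\nabla\Phi(y)\cdot w|+O(|w|_y),\qquad|a(y+w,\tilde w)-a(y,\tilde w)|\lesssim|w|_y|\tilde w|_y.\tag{12}$$
The first uses Taylor's formula and $\min\{1,r^2\}\le r$ for $r\ge0$. The second uses the mixed second difference of $\Phi$.

Since $(P_n-P)\varphi=\mu[F]$, the first bound and Cauchy–Schwarz control $|(P_n-P)\varphi-f|$. It remains to show that $|f|\lesssim t\sqrt\Omega$.

*One replacement.* Replace a sample equal to $s$ by $s'$, and mark the resulting quantities with primes. Let $\bar F(s)=P|F(s,\cdot)|$. Changing first $y$ and then the sample, (12) gives
$$|f-f'|\lesssim|w(s,s')|_y\sqrt\Omega+\frac{\bar F(s)+\bar F(s')}{n}.$$
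We have $\bar F(s')\le\bar F(s)+|F(s,s')|$ and $P_n\bar F^2\le W$. Therefore
$$\mu\big[|F|\,|f-f'|\big]\lesssim\Omega.\tag{13}$$

The triangle inequality in $L^2$ gives
$$\sqrt{W'}\le\sqrt W+\frac{|F|}{\sqrt n},\qquad\sqrt{K'}\le e^{1/\sqrt n}\Big(\sqrt K+\frac{|w|_y}{\sqrt n}\Big).$$
Since $nK\ge1$, it follows that
$$\mu\Big[|F|\log_+\sqrt{\Omega'/\Omega}\Big]\le\mu\Big[|F|\Big(\frac{|F|}{\sqrt{nW}}+|w|_y+\frac1{\sqrt n}\Big)\Big]\le3\sqrt\Omega.\tag{14}$$

*Exchangeability.* Choose the replaced index uniformly and draw $s'\sim P$. After weighting by $a$, the joint law of the old and new samples is symmetric, whereas $F$ is antisymmetric. For every function $G$ of the samples,
$$\mathbb E[fG]=\tfrac12\mathbb E\,\mu[aF(G-G')]\le\mathbb E\,\mu\big[|F|(G-G')_+\big].$$
Take $G=f_+^q\,\Omega^{-(q+1)/2}$ with $q=\lceil t\rceil$. Then
$$(G-G')_+\le qf_+^{q-1}\Omega^{-(q+1)/2}|f-f'|+(q+1)\,G\log_+\sqrt{\Omega'/\Omega}.$$
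Put $X=f_+/\sqrt\Omega$. By (13) and (14),
$$\mathbb EX^{q+1}\lesssim q\,(\mathbb EX^{q-1}+\mathbb EX^q).$$
Hölder's inequality gives $\|X\|_{q+1}\lesssim q$. By Markov's inequality, $X\lesssim t$ with probability at least $1-e^{-t}$. Apply the same argument to $-\varphi$. ∎

## C MISSING PROOFS

### C.1 Proof of Lemma 4

Fix $x=(s,a,h)$, and let $s_1,\dots,s_N$ be its next-state samples. We work on the event that $k\le N/2$ and $\|\lambda\|_1\le3/\zeta$, which is determined by $\Theta$.

**Step 1: Freeze at most $k$ samples.** Throughout Steps 1–4, $e$ ranges over the extra triples at levels greater than $h$. Let $q_e(s')$ be the probability of reaching the node of $e$ from $(s',h+1)$ under $(\pi,\tilde P)$. Then
$$d(e)=d_e^\circ+\frac{(1-\alpha)d_x}N\sum_jq_e(s_j).$$
At fixed $\Theta$, the quantities $d_e^\circ\ge0$, $d_x$ and $q_e$ do not depend on $s_1,\dots,s_N$.

Independently for each $e$, draw a label. It equals $j\in[N]$ with probability $\ell_e(s_j)$, where
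$$\ell_e(s')=\frac{(1-\alpha)d_xq_e(s')}{Nd(e)},$$
and it equals 0 otherwise. Let $J$ be the set of nonzero labels, so $|J|\le k$.

Condition on $\Theta$, $b$, the labels, $(s_j)_{j\in J}$, all samples other than $s_1,\dots,s_N$, and all cost noise other than $\xi_x$. This fixes $\varphi$. It also fixes the product of $d(e)$ and the probability of its label.

The coins contribute the factor $\prod_ie^{b_iy_i-\psi(y_i)}$. By (4), the conditional law of $((s_j)_{j\notin J},\xi_x)$ is proportional to
$$(\det M)^2\,e^{-\Phi(y_0,y)}\prod_{j\notin J}P_x(s_j)\cdot\mathbb I\big[\xi_x\in[-1,1]^m\big].\tag{15}$$
Here $y_0=\varsigma_x$ is computed from (3), and
$$\Phi(y_0,y)=2\psi(y_0)-y_0+\sum_{i=1}^m\big[(2+\iota_i)\psi(y_i)-(\iota_i+b_i)y_i\big].$$
The gradient of $\Phi$ is $(2\psi'(y_0)-1,\gamma^+)$, and its entries lie in $[-2,2]$. Moreover,
$$(y_0,y)=\text{constant}+\upsilon\Big(\frac{\lambda\cdot\xi_x}\tau,\frac{d_x\xi_x}\sigma\Big)+\sum_{j\notin J}v(s_j),\qquad v=\frac{1-\alpha}N\Big(-\frac{U_{h+1}}\tau,\frac{d_x\tilde V_{h+1}}\sigma\Big).$$

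**Step 2: Remove the determinant.** Let $\nu$ be the probability law obtained by deleting $(\det M)^2$ from (15). If $x\notin\mathcal B$, the determinant is constant.

Otherwise, only column $x$ of $M$ varies. Add the later columns to it, weighted by the occupancy measure of $\pi$ started from $\tilde P_x$ at level $h+1$. Its flow part becomes the unit vector of the node $(s,h)$. Its cost part becomes $Q_I$, where
$$Q=\bar Q+\upsilon\xi_x,\qquad\bar Q=\hat C_x+\tilde P_x\tilde V_{h+1}.$$
Hence $\det M=\vartheta_0+\vartheta\cdot Q$, with coefficients fixed by the conditioning.

As $\xi_x$ ranges over its cube, $y_0$ changes by at most 6 and each $y_i$ changes by at most $2/m$. Thus $\Phi$ changes by $O(1)$. Under $\nu$, given the samples, the density of $\xi_x$ is therefore within a constant factor of uniform. It follows that
$$\mathbb E_\nu\big[(\det M)^2\mid(s_j)_j\big]\gtrsim(\vartheta_0+\vartheta\cdot\bar Q)^2+\upsilon^2\|\vartheta\|_2^2.$$
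Any two possible values of $Q$ are within distance $4H\sqrt m$. Consequently
$$\sup(\det M)^2\lesssim\frac{H^2m}{\upsilon^2}\,\mathbb E_\nu(\det M)^2.$$
So the law (15) is at most $e^{O(L)}\nu$.

**Step 3: Concentrate the other samples.** Apply Lemma 7 under $\nu$, conditionally on $\xi_x$, with $n=N-|J|\ge N/2$. Its hypothesis holds because $|w_i|\le4H/(N\sigma)\le N^{-1/2}$ for $i\ge1$. Also $\mu\le2\hat P_x\otimes P_x$.

Take $t$ to be a sufficiently large constant times $L$. Under the actual law, outside an event of probability $e^{-L}/N$,
$$\Big|\frac1N\sum_{j\notin J}\big(\varphi(s_j)-P_x\varphi\big)\Big|\lesssim L\sqrt{\mathcal E_x(\varphi)K_x}.\tag{16}$$

The right side does not depend on the labels, and the left side never exceeds $\sqrt{\mathcal E_x(\varphi)}$. Outside a rare event, the probability over the labels that (16) fails is at most $1/N\le\sqrt{K_x}$. We may therefore average over the labels. With $\omega=1-\prod_e(1-\ell_e)$, this gives
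$$\big|\hat P_x[(1-\omega)(\varphi-P_x\varphi)]\big|\lesssim L\sqrt{\mathcal E_x(\varphi)K_x}.\tag{17}$$

**Step 4: Restore the frozen samples.** Define
$$Z_e=\frac{q_e}{\tilde P_xq_e},\qquad\chi_x=\sum_e\tilde P_x\big(\sqrt{Z_e}-1\big)^2.$$
Since $d(e)\ge d_x\tilde P_xq_e$, we can write $\ell_e=\bar\ell_eZ_e$ with a scalar $\bar\ell_e\in[0,1/N]$. Put $\bar\omega=1-\prod_e(1-\bar\ell_e)$. On the support of $\hat P_x$, we have $|\omega-\bar\omega|\le N^{-1}\sum_e|Z_e-1|$.

The expression inside the absolute value in (17) equals
$$(1-\hat P_x\omega)(\hat P_x-P_x)\varphi-\hat P_x\big[(\omega-\bar\omega)(\varphi-\hat P_x\varphi)\big].$$
Here $\hat P_x\omega\le k/N\le1/2$. Using $|Z-1|\le2|\sqrt Z-1|+(\sqrt Z-1)^2$ and $\|\varphi\|_\infty\le1$,
$$|Z_e-1|\,|\varphi-\hat P_x\varphi|\le(\varphi-\hat P_x\varphi)^2+3\big(\sqrt{Z_e}-1\big)^2.$$
The second term of the expression is thus at most $(k\,\mathcal E_x(\varphi)+6\chi_x)/N$ in absolute value. This proves the inequality of the lemma.

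**Step 5: Sum the terms $\chi_x$.** Fix an extra triple $e$ at level $h_e\ge2$. Let $r_h(s)$ be the probability of reaching its node from $(s,h)$. For $h<h_e$, we have $r_h\in[\alpha/S,1]$.

Since $\tilde P_xZ_e=1$,
$$\tilde P_x(\sqrt{Z_e}-1)^2=2\tilde P_x(1-\sqrt{Z_e})\le\min\{2,-\tilde P_x\log Z_e\}.$$
By Jensen's inequality over actions, the contribution of $e$ to $\sum_xd_x\chi_x$ at a level $h\le h_e-2$ is at most
$$\mathbb E_{\pi,\tilde P}\big[\log r_h(s_h)-\log r_{h+1}(s_{h+1})\big].$$
These terms telescope to at most $\log(S/\alpha)$. Level $h_e-1$ contributes at most 2. Summing over the $k$ extra triples gives $\sum_xd_x\chi_x\lesssim kL$. ∎

### C.2 Proof of Lemma 6

Put $\eta=\alpha^3$. For a reward array $r$, define
$$\Lambda(r)=\max_{d'}\Big\{r\cdot d'-\frac3\zeta\max_i\big(\tilde C^i\cdot d'-\tilde B_i\big)_+\Big\},$$
where $d'$ ranges over the occupancy measures of $\tilde P$. On $\mathcal G$, Lemma 3 and duality show that $\Lambda(\tilde R)$ is the value of (2). Both $d$ and the occupancy measure $d'$ of any $\eta$-solution attain this maximum up to $4\eta/\zeta$.

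Let $\mathbf e_x$ be a coordinate vector. For $t>0$, put
$$\Delta_x=\Lambda(\tilde R+t\mathbf e_x)+\Lambda(\tilde R-t\mathbf e_x)-2\Lambda(\tilde R)\ge0.$$
Evaluating the two shifted objectives at $d$ and $d'$, in either order, gives
$$t|d_x-d'_x|\le\Delta_x+8\eta/\zeta.$$

As a function of $r_x$, $\Lambda$ is convex with slopes in $[0,1]$. The integral of $\Delta_x$ over $\tilde R_x\in\mathbb R$ is therefore at most $t^2$. The density of $\tilde R_x$ is at most $1/(4\tau)$, so $\mathbb E\Delta_x\le t^2/(4\tau)$.

Choose $t=\sqrt{\eta\tau\delta/\zeta}$ and apply Markov's inequality to $\sum_x\Delta_x$. Outside an event of probability $\delta/10$, all $\eta$-solutions satisfy
$$\|d-d'\|_1\le11\,SAH\sqrt{\eta H/(\sigma\delta)}.$$
Every node has mass at least $\alpha/S$. Hence
$$|V^{\pi',P}(u)-V^{\pi,P}(u)|\le H\sum_{s,h}\|\pi'_h(\cdot|s)-\pi_h(\cdot|s)\|_1\le\frac{2SH}\alpha\|d-d'\|_1\le22S^2AH^{5/2}\sqrt{\frac{\alpha}{\sigma\delta}}\le\epsilon_1.\qquad∎$$

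### C.3 Proof of Theorem 2

The notation in this proof is local. All rewards and costs are deterministic. Put $\eta=(\epsilon\zeta/H)^4$. The constant $c$ of the theorem is chosen small after all other constants have been fixed.

**Step 1: $N\gtrsim H^3/(\epsilon\zeta)^2$.** This is a standard rare-transition argument, with the Slater amplification of Vaswani et al. (2022).

At level 1, the agent leaves or stays. Leaving earns no reward. Staying earns total reward $H$ and leads to a good state.

Let $T=\lfloor H/4\rfloor$. At each level $h=2,\dots,T+1$, the good state has two actions. An unknown correct action leads to an absorbing bad state with probability $1/(2H)$. The other does so with probability $1/(2H)+\Delta$, where $\Delta=320\epsilon\zeta/(HT)\le1/(2H)$.

All $m$ costs coincide. When the agent stays, a step costs 1 in the bad state and $1/2$ otherwise. The threshold is the least expected cost of staying, and leaving costs $\zeta H$ less than this. Thus $V^*=H$.

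An $\epsilon$-strictly-optimal policy leaves with probability at most $\epsilon/H$. Its excess cost, given that it stays, is therefore at most $2\epsilon\zeta$.

Let $X$ be the sum over levels of the policy's probability of the wrong action. The good state survives with probability at least $3/4$. Under the correct continuation, entering the bad state adds at least $H/8$ to the cost. The performance difference identity bounds the excess below by $H\Delta X/16$. Success thus implies $X\le T/10$, so $\mathbb EX\le0.11T$ on every instance.

Changing one correct action changes the law of the data by Kullback–Leibler divergence $O(NH\Delta^2)$. If this is below a small constant, Pinsker's inequality gives $\mathbb EX\ge T/3$ for uniformly random correct actions. Hence $N\gtrsim1/(H\Delta^2)$, as claimed.

**Parameters.** Choose an absolute constant $K\ge40$ such that $\kappa=K\epsilon\zeta/H$ satisfies $N\ge\kappa^{-2}$. Put $\theta=10^{-3}$ and $\ell=10\sqrt{\log(2m)}$. Let $n\le m$ be the largest power of two for which
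$$\beta:=\kappa\ell\sqrt n/\theta\le\theta.$$
If there is no such $n$, or if $n$ is below a fixed large constant, Step 1 proves the theorem. Otherwise $\sqrt n\gtrsim\min\{\sqrt m,1/(\kappa\ell)\}$, and it suffices to show
$$N>\frac n{20\beta\kappa}.\tag{18}$$

We use the following graph, which has $2n+1\le S$ states per level at most. One initial action starts a deterministic path $\omega_0$. The other leads to one of $n$ states. Each of these has two actions, and each action leads to its own absorbing state. This gives $2n$ further paths.

Rewards and costs are spread evenly over levels $3,\dots,H$, so any path totals in $[0,H/2]$ can be prescribed. All thresholds equal $H/4$. For a path $\omega$, put
$$E_i(\omega)=\sum_{x\in\omega}\Delta C_x^i-\Delta B_i,\qquad\Delta R(\omega)=\sum_{x\in\omega}\Delta R_x.$$

**Step 2: A successful method has small perturbations.** We claim that, with probability at least $0.85$, all paths and all $i$ satisfy
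$$|E_i(\omega)|\le5\epsilon\zeta,\qquad|\Delta R(\omega)-\Delta R(\omega_0)|\le4\epsilon.\tag{19}$$
We test the method on deterministic instances that retain only one or two paths. In the two-path tests, $(\omega,\omega')$ is an ordered pair containing $\omega_0$, and $t$ is the probability that the output gives to $\omega'$. Unspecified rewards and costs are zero. Each test has Slater number at least $\zeta$, and each deduction uses the earlier ones.

1. Retain only $\omega$, with all costs $H/4-\zeta H$. Success implies $E_i(\omega)\le\zeta H+\eta\le H/4$. A zero cost therefore satisfies its perturbed constraint.
2. Give $\omega$ reward $3\epsilon$. Success implies $t\le1/3$. Since $\omega'$ is feasible in the perturbed model, $\Delta R(\omega')-\Delta R(\omega)\le4\epsilon$.
3. Give $\omega$ reward $H/2$ and $i$-th cost $H/4+\epsilon\zeta$. If $E_i(\omega)\le-\epsilon\zeta$, then $\omega$ is feasible in the perturbed model. Every $\eta$-solution then has $t\le4\eta/H$ and violates the true constraint. Success therefore implies $E_i(\omega)>-\epsilon\zeta$.
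4. Give $\omega$ reward $H/2$ and $i$-th cost $H/4$. Give $\omega'$ the $i$-th cost $H/4-\zeta H$. Success implies $t\le2\epsilon/H$ and $(1-t)E_i(\omega)\le\eta+t(\zeta H-E_i(\omega'))$. Hence $E_i(\omega)\le5\epsilon\zeta$.

There are at most $15m^2$ tests. The perturbation has the same law in all of them, so a union bound proves (19).

**Step 3: The hard instance.** Measure path totals in units of $H/8$, so that every threshold equals 2. Let the random transition be uniform on the $n$ states.

Take an $n\times n$ Hadamard matrix whose first row is all ones. Multiply each other row by an independent random sign, and call the result $W$. At each state $s$, label the two actions $\pm1$ in an independent random order. Put
$$\bar\lambda=\frac1{100\zeta n},\qquad r=\beta\bar\lambda W^\top\mathbf 1.$$
The path through $s$ with label $z$ has:

- reward $2+r_sz$;
- first cost $2+z$;
- $i$-th cost $2+W_{is}(1+\beta z)$, for $2\le i\le n$.

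The path $\omega_0$ has reward 0, and its first $n$ costs equal $2-8\zeta$. The other $m-n$ costs vanish on all paths.

Let $\hat p$ be the empirical transition law and put $\xi=\hat p-\mathbf 1/n$. Consider a policy that avoids $\omega_0$ and has mean label $z_s$ at state $s$. Set $u_s=\hat p_sz_s$. Its vector of perturbed constraint excesses, with the first coordinate multiplied by $\beta$, is
$$e(u)=W\xi+\beta Wu+E^0\hat p+E^1u.$$
Its perturbed reward, relative to that of $\omega_0$, is
$$\rho(u)=2+\Delta^0\cdot\hat p+(r+\Delta^1)\cdot u.$$
The superscripts 0 and 1 denote half-sums and half-differences of the path perturbations over the two labels. Under (19), the entries of $E^0$ and $E^1$ are bounded by $\kappa$, and by $\beta\kappa$ in the first row. The entries of $\Delta^0$ and $\Delta^1$ are bounded by $\kappa/\zeta$.

The random labels give independent signs to the columns of $E^1$ and to the entries of $\Delta^1$. By Hoeffding's inequality, with probability at least $0.9$ over signs and labels, every entry of
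$$W^\top E^0,\qquad W^\top E^1,\qquad W(E^1)^\top,\qquad\zeta W\Delta^1,\qquad\kappa W^\top\mathbf 1\tag{20}$$
is at most $\kappa\ell\sqrt n=\theta\beta$ in absolute value. In particular, $|r_s|\le10K\ell^2\epsilon/H\le1/2$, so the instance is valid.

**Step 4: The empirical optimum.** The matrices $G^j=W^\top E^j/(\beta n)$ have entries bounded by $\theta/n$. Their operator norms on $\ell_1$, $\ell_2$ and $\ell_\infty$ are thus at most $\theta$. The equation $e(u)=0$ has the unique solution
$$\hat u=u^\circ-(\mathrm{Id}+G^1)^{-1}(\mathrm{Id}+\beta G^0)\frac\xi\beta,\qquad u^\circ=-(\mathrm{Id}+G^1)^{-1}G^0\frac{\mathbf 1}n.$$
The vector $u^\circ$ does not depend on the samples, and $\|u^\circ\|_\infty\le2\theta/n$.

Recall that $N\ge\kappa^{-2}\ge n\ell^2$. With probability at least $0.9$ over the samples,
$$\|\xi\|_\infty\le\frac\ell{\sqrt{nN}}\le\frac{\theta\beta}n,\qquad\|\xi\|_2^2\ge\frac1{2N},\qquad|n\,u^\circ\cdot\xi|\le\kappa.\tag{21}$$
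The first bound is Bernstein's inequality. The others follow from Chebyshev's inequality. Indeed, $\|\xi\|_2^2$ has mean $(1-1/n)/N$ and variance at most $2/(nN^2)$, while $n\,u^\circ\cdot\xi$ has variance at most $4\theta^2/N$.

Assume (19)–(21). Then $|\hat u_s|\le4\theta/n<\hat p_s$. So $\hat z_s=\hat u_s/\hat p_s$ defines a policy that is feasible in the perturbed model.

Let $\lambda$ solve $(\beta W+E^1)^\top\lambda=r+\Delta^1$. Multiplying by $W/(\beta n)$ and using (20) gives $\lambda_i\in[\bar\lambda/2,2\bar\lambda]$. For every $u$,
$$\rho(u)-\lambda\cdot e(u)=\rho(\hat u)\ge5/4.$$
The corresponding quantity for $\omega_0$ is at most $9\zeta\|\lambda\|_1\le1/4$.

Now take any $\eta$-solution. Let $t$ be its probability of $\omega_0$, let $u$ describe its other branch, and let $\bar e$ be its total excess vector. In the present units its tolerance is at most $\kappa^4$. Thus
$$\bar e\le\kappa^4\mathbf 1,\qquad t-\lambda\cdot\bar e\le\kappa^4.$$
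It follows that $t\le\kappa^4/\zeta$ and $\|\bar e\|_1\lesssim n\kappa^4$. The excesses of $\omega_0$ are bounded by $9\zeta$, so also $\|e(u)\|_1\lesssim n\kappa^4$. Therefore
$$\|u-\hat u\|_1=\Big\|(\mathrm{Id}+G^1)^{-1}\frac{W^\top e(u)}{\beta n}\Big\|_1\lesssim\frac{n\kappa^4}\beta\lesssim\kappa^2.$$

**Step 5: The true first constraint is violated.** By Step 4, the true excess of every $\eta$-solution in the first constraint is at least $\frac1n\sum_s\hat z_s-O(\kappa^2)$.

The first row of $e(\hat u)=0$ gives $|\sum_s\hat u_s|\le2\kappa$. Using the identity $\hat z_s=n\hat u_s-n\xi_s\hat z_s$ twice, and then (21),
$$\begin{aligned}\frac1n\sum_s\hat z_s&=\sum_s\hat u_s-n\,\xi\cdot\hat u+n\sum_s\xi_s^2\hat z_s\\&\ge-3\kappa+n\|\xi\|_2^2\Big(\frac{1-3\theta}\beta-1\Big)\ \ge\ \frac n{4\beta N}-3\kappa.\end{aligned}$$
If (18) fails, this is at least $2\kappa$, and every $\eta$-solution is infeasible in the true CMDP.

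The events (19)–(21) hold together with probability greater than $1/2$. By averaging, some fixed choice of signs and labels gives a valid instance on which the method fails with probability greater than $1/2$. This contradicts the hypothesis, so (18) holds. ∎
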